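# Identifying Network Ties from Panel Data: A Counterexample and an Elementary Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of de Paula, Rasul and Souza (2025) asserts that an unobserved social interactions matrix and the social effect parameters are globally identified from the reduced form of a linear model. We show that the theorem is false as stated for every network size $N\ge4$, so no proof at full strength is possible. We then give a short proof of a corrected theorem, based on factoring one matrix identity. The correction replaces a single assumption, covers almost every network, and needs no sign restriction. The same identity yields the entire identified set, and so determines exactly where the original conclusion holds. It also establishes global identification among non-negative networks that contain an intransitive triad.

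*JEL Classification: C31, D85.*

## 1 Introduction

Empirical work on peer effects must often proceed without a record of who influences whom. De Paula, Rasul and Souza (2025, henceforth DRS) propose to recover these ties from repeated observations of outcomes $y_t\in\mathbb R^N$ and covariates $x_t\in\mathbb R^N$ in the model

$$y_t=\rho_0W_0y_t+\beta_0x_t+\gamma_0W_0x_t+\epsilon_t,\qquad \mathbb E(\epsilon_t\mid x_t)=0. \tag{1}$$

Their main result, Theorem 2, says that the regression of $y_t$ on $x_t$ determines $(W_0,\rho_0,\beta_0,\gamma_0)$ once the sign of $\rho_0\beta_0+\gamma_0$ is known. The central assumption is that the diagonal of $W_0^2$ is not constant. Their argument combines a Jacobian calculation, properness, path-connectedness, the analysis of one special network, and a global inversion theorem of Ambrosetti and Prodi (1995).

We cannot offer a simpler proof of that statement, because it is false. Example 1 gives two networks on four individuals that satisfy all the assumptions and have the same reduced form. Both are non-negative, strongly connected and row-normalized, and all the social effects are positive.

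A nearby statement is true and takes a few lines to prove. The matrix whose diagonal matters is the resolvent $(zI-W_0)^{-1}$. If there is no real $z$ at which that diagonal is constant, the model is globally identified (Theorem 1). This condition holds for almost every $W_0$, and it follows from the assumptions of DRS when $N=3$. Each $z$ at which it fails contributes at most one other parameter vector, which we compute (Theorem 2). We therefore obtain the conclusion of DRS at every parameter value where it is true. None of our proofs uses a result of DRS or an inversion theorem.

Our starting point is due to Bramoullé, Djebbari and Fortin (2009), who treat a known network by equating two reduced forms and clearing the inverses. DRS observe that, for an unknown network, this produces an equation containing the product of the two candidate matrices. They use that equation only for the special network in their Lemma 1. Our observation is that it factors in general. The device of reading off its diagonal and then its normalized row comes from the local identification proof in DRS.

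Intransitive triads are the identifying condition of Bramoullé et al. (2009) for known networks. For networks that are not fully observed, Blume et al. (2015) use a pair known to be unlinked, and Rose (2015) uses sparsity together with rank conditions. Our Theorem 3 requires one intransitive triad, whose location is unknown.

Two other lines of work are related. In graph theory, Kloster, Král' and Sullivan (2018) and Horton, Kloster and Sullivan (2019) show that a function of an adjacency matrix can have a constant diagonal at isolated parameter values even though the powers of the matrix do not. The same phenomenon drives our counterexamples. Hansson (2026) separates local from global identifiability in a different model, with known topology and partial measurement. We know of no earlier counterexample to the theorem of DRS.

Section 2 presents the counterexample and the identification results. Section 3 concludes. The Appendix contains all proofs.

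## 2 Identification

### 2.1 Setup

Write $\theta=(W,\rho,\beta,\gamma)$, where $W$ is a real $N\times N$ matrix, and let $\delta=\rho\beta+\gamma$. A subscript $0$ marks the true value, and $\iota$ is the vector of ones. The reduced-form coefficient matrix of (1) is

$$\Pi(\theta)=(I-\rho W)^{-1}(\beta I+\gamma W),$$

and its two factors commute. The assumptions of DRS are as follows.

- **(A1)** $W_{ii}=0$ for all $i$.
- **(A2)** $\sum_j|\rho W_{ij}|<1$ for all $i$, $|\rho|<1$, and $\|W\|<C$ for some constant $C$.
- **(A3)** $\delta\ne0$.
- **(A4)** One row of $W$ sums to one.
- **(A5)** The diagonal of $W^2$ is not constant.

Their sixth assumption says that the same network is in place in all periods, and does not restrict $\theta$. We take the row in (A4) to be known, and call it row 1. This is the reading most favorable to identification, since otherwise $W$ could be rescaled to normalize another row. If $C$ is fixed in advance, we take it large enough to admit row-stochastic matrices. It plays no other role.

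Let $\Theta^*$ be the set of parameters satisfying (A1)–(A4). Let $\Theta\subset\Theta^*$ consist of those that also satisfy (A5), and let $\Theta_+=\Theta\cap\{\delta>0\}$. Theorem 2 of DRS asserts that

$$\theta,\theta_0\in\Theta_+\ \text{ and }\ \Pi(\theta)=\Pi(\theta_0)\quad\Longrightarrow\quad\theta=\theta_0. \tag{2}$$

**Example 1.** Let

$$W_0=\frac1{13}\begin{bmatrix}0&9&1&3\\1&0&9&3\\9&1&0&3\\ \frac{13}3&\frac{13}3&\frac{13}3&0\end{bmatrix},\qquad 
W=\frac1{13}\begin{bmatrix}0&8&2&3\\2&0&8&3\\8&2&0&3\\ \frac{13}3&\frac{13}3&\frac{13}3&0\end{bmatrix},$$

with $(\rho_0,\beta_0,\gamma_0)=(\tfrac13,1,1)$ and $(\rho,\beta,\gamma)=(\tfrac3{16},\tfrac{17}{16},\tfrac{11}8)$. Then $\theta,\theta_0\in\Theta_+$ and $\Pi(\theta)=\Pi(\theta_0)$.

Thus (2) is false. Both matrices are non-negative and irreducible, and $0<\rho<\rho_0<\sqrt2/2$, so the example also contradicts Corollaries 2–4 of DRS.

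The argument in DRS breaks down at two points. First, $\Pi$ is not proper on $\Theta$. Replace the entries $(9,1)$ of $13W_0$ by $(p,10-p)$, and let $p$ decrease from $9$ to $5+2\sqrt3$. The parameters stay in $\Theta_+$ and their reduced forms converge, but the limiting parameter violates (A5). Second, $\Theta$ has dimension $N^2-N+2<N^2$. A Jacobian of full column rank therefore makes $\Pi$ only an immersion. The image of an immersion can cross itself, so the number of pre-images need not be constant.

### 2.2 Main Identification Results

Our argument has two steps: clear the inverses in $\Pi(\theta)=\Pi(\theta_0)$, and factor the result. For a real number $z$ that is not an eigenvalue of $W_0$, write $R(z)=(zI-W_0)^{-1}$.

**Lemma 1.** *Let $\theta,\theta_0\in\Theta^*$ be distinct, with $\Pi(\theta)=\Pi(\theta_0)$. Put*

$$a=\beta-\beta_0,\qquad b=\gamma+\rho\beta_0,\qquad c=\gamma_0+\rho_0\beta,\qquad d=\rho_0\gamma-\rho\gamma_0 .$$

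*Then $bc-ad=\delta\delta_0$ and*

$$aI+bW-cW_0=d\,W_0W. \tag{3}$$

*Moreover, $d\neq0$, the number $b/d$ is not an eigenvalue of $W_0$, and*

$$R(b/d)=\frac{d}{\delta\delta_0}\,(cI+dW). \tag{4}$$

By (A1), the right-hand side of (4) has a constant diagonal. Accordingly, define

$$Z(W_0)=\{z\in\mathbb R:\ R(z)\text{ exists and has a constant diagonal}\},$$

and replace (A5) by

- **(A5′)** $Z(W_0)$ is empty.

**Theorem 1.** *Let $\theta_0$ satisfy (A1)–(A4) and (A5′). Then $\theta_0$ is the only $\theta\in\Theta^*$ with $\Pi(\theta)=\Pi(\theta_0)$.*

The competing parameter need not satisfy (A5) or (A5′), and the sign of $\delta$ is unrestricted.

When $Z(W_0)$ is not empty, equation (4) shows how to construct the competitors. For $z\in Z(W_0)$, let $\kappa$ be the common diagonal entry of $R(z)$. Let $\tau$ be the sum of the off-diagonal entries in its first row, and let $\eta=\rho_0+(1-\rho_0z)\kappa$. If $\tau\eta\ne0$, define $\theta(z)$ by

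$$W=\frac{R(z)-\kappa I}{\tau},\quad 
\rho=\frac{(\rho_0z-1)\tau}{\eta},\quad 
\beta=\frac{(\beta_0+\gamma_0z)\kappa-\gamma_0}{\eta},\quad 
\gamma=\frac{(\beta_0+\gamma_0z)\tau}{\eta}. \tag{5}$$

**Theorem 2.** *Let $\theta_0\in\Theta^*$. The parameters $\theta\in\Theta^*\setminus\{\theta_0\}$ with $\Pi(\theta)=\Pi(\theta_0)$ are exactly the points $\theta(z)$ that belong to $\Theta^*$. In particular, (2) holds at a given $\theta_0\in\Theta_+$ if and only if no $\theta(z)$ belongs to $\Theta_+$.*

In Example 1, $\theta=\theta(75/13)$. The next result shows what (A5) does deliver.

**Corollary 1.** *Let $\theta_0$ satisfy (A1)–(A5). Then $N\geq 3$, the set $Z(W_0)$ has at most $N-3$ elements, and at most $N-2$ points of $\Theta^*$ have reduced form $\Pi(\theta_0)$. Hence $\theta_0$ is locally identified, and it is globally identified if $N=3$.*

This recovers Theorem 1 of DRS and the finiteness claim in their Corollary 1, with an explicit bound. We next give a sufficient condition for (A5′) that can be checked by computing a rank.

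**Corollary 2.** *Let $N\ge3$ and let $W_0$ satisfy (A1). Then (A5′) holds whenever the vectors*

$$\iota,\ \operatorname{diag}(W_0^2),\ \dots,\ \operatorname{diag}(W_0^{N-1})$$

*are linearly independent. They are independent on an open set of full Lebesgue measure in the affine space of matrices satisfying (A1) and (A4). The same is true in the subspace where all rows sum to one.*

The exceptional set cannot be dispensed with for any $N\ge4$. On it, even the distinction between endogenous and exogenous social effects can be lost.

**Proposition 1.** *For every $N\ge4$ there are $\theta,\theta_0\in\Theta_+$ with $\Pi(\theta)=\Pi(\theta_0)$ such that $W$ and $W_0$ are irreducible and row-stochastic, and*

$$\rho_0>0,\quad\gamma_0=0,\qquad\qquad\rho=0,\quad\gamma>0.$$

### 2.3 Extension: Non-negative Networks

Sparse networks form a set of measure zero, so the genericity in Corollary 2 does not cover them. For non-negative weights, there is a substitute for (A5) that depends only on which links are present.

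- **(A5″)** $W$ is non-negative and has an intransitive triad: there are distinct $i,j,k$ with $W_{ij}>0$, $W_{jk}>0$ and $W_{ik}=0$.

A non-negative, strongly connected network satisfies (A5″) as soon as one link is missing. To see this, take the first three nodes on a shortest path between the unlinked pair.

**Theorem 3.** *Let $\theta$ and $\theta_0$ both satisfy (A1)–(A4) and (A5″), with $\delta\delta_0>0$. If $\Pi(\theta)=\Pi(\theta_0)$, then $\theta=\theta_0$.*

Thus (2) becomes true when (A5″) replaces (A5) in the definition of $\Theta_+$. The two networks may have their triads in different places. The restriction must apply to both, since the network $W_0$ constructed for Proposition 1 satisfies (A5″) and has a competitor in which every link is present.

Finally, the sign of $\delta$ can often be read from the reduced form. As in Corollaries 3 and 4 of DRS, we use the Neumann series in one case and the Perron vector in the other. The second case needs no further condition on $\rho_0$ or on the eigenvalues of $W_0$.

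**Corollary 3.** *The hypothesis $\delta\delta_0>0$ can be dropped from Theorem 3 if (a) $\rho,\rho_0\ge0$, or (b) $W_0$ is irreducible.*

## 3 Discussion

The assumptions of DRS leave at most $N-2$ observationally equivalent parameters, and for $N\geq4$ they can leave more than one. Their broad conclusion, that network ties can usually be recovered from the reduced form, survives. It holds for almost every network, and, given the sign of $\delta$, throughout the class of non-negative networks with an intransitive triad.

In applications, a researcher can impose (A5″) on the parameter space, or use (5) to list every parameter that is observationally equivalent to a fitted one. We have not re-examined the simulations or the tax competition estimates of DRS, and our counterexamples do not show that these are affected.

## Appendix A: Proofs

### Example 1

Both matrices are row-stochastic with zero diagonal, and $\rho,\rho_0\in(0,1)$. This gives (A1), (A2) and (A4). Also $\delta,\delta_0>0$, and

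$$169\operatorname{diag}(W_0^2)=(31,31,31,39),\qquad 169\operatorname{diag}(W^2)=(45,45,45,39).$$

Hence $\theta,\theta_0\in\Theta_+$. Direct multiplication gives

$$13\,W_0W=\frac1{13}\begin{bmatrix}39&15&85&30\\85&39&15&30\\15&85&39&30\\ \frac{130}3&\frac{130}3&\frac{130}3&39\end{bmatrix}=3I+75W-65W_0 .$$

Therefore

$$\left(I-\tfrac13W_0\right)\left(\tfrac{17}{16}I+\tfrac{11}8W\right)-(I+W_0)\left(I-\tfrac3{16}W\right)=\tfrac1{48}\left(3I+75W-65W_0-13W_0W\right)=0 .$$

Multiplying by $(I-\frac13W_0)^{-1}$ on the left and by $(I-\frac3{16}W)^{-1}$ on the right gives $\Pi(\theta)=\Pi(\theta_0)$. ∎

### Lemma 1

Equality of the reduced forms means that

$$(I-\rho_0W_0)(\beta I+\gamma W)=(\beta_0I+\gamma_0W_0)(I-\rho W),$$

which expands to (3). Also, $bc-ad=\gamma\gamma_0+\rho\beta\gamma_0+\rho_0\beta_0\gamma+\rho\rho_0\beta\beta_0=\delta\delta_0$.

Suppose $d=0$. The diagonal of (3) gives $\beta=\beta_0$, so (3) reads $\delta W=\delta_0W_0$. Summing row 1 gives $\delta=\delta_0$, and then $W=W_0$ by (A3). Now $0=d=(\rho_0-\rho)\delta$, so $\rho=\rho_0$ and $\gamma=\gamma_0$. This contradicts $\theta\ne\theta_0$.

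Hence $d\ne0$. By (3),

$$(bI-dW_0)(cI+dW)=bcI+d\,(bW-cW_0-dW_0W)=(bc-ad)I=\delta\delta_0I .$$

Since $\delta\delta_0\neq0$, the matrix $bI-dW_0$ is invertible and (4) follows. ∎

### Theorem 1

If $\theta\ne\theta_0$ had the same reduced form, then (4) and (A1) would give $b/d\in Z(W_0)$, contrary to (A5′). ∎

### Theorem 2

Let $z\in Z(W_0)$ have $\tau\ne0$, and define $V$ by $R(z)=\kappa I+\tau V$. Since $W_0R(z)=zR(z)-I$,

$$\begin{aligned}(I-\rho_0W_0)R(z)&=\eta I+(1-\rho_0z)\tau V,\\ (\beta_0I+\gamma_0W_0)R(z)&=[(\beta_0+\gamma_0z)\kappa-\gamma_0]I+(\beta_0+\gamma_0z)\tau V.\end{aligned} \tag{6}$$

Suppose $\theta=\theta(z)\in\Theta^*$. By (5), the right-hand sides of (6) are $\eta(I-\rho W)$ and $\eta(\beta I+\gamma W)$. Multiplying the second line on the right by the inverse of the first gives $\Pi(\theta_0)=\Pi(\theta)$. If $\theta$ were equal to $\theta_0$, the first line would give $R(z)=\eta I$, contradicting $\tau\ne0$.

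Conversely, let $\theta\in\Theta^*\setminus\{\theta_0\}$ have reduced form $\Pi(\theta_0)$, and put $z=b/d$. By (4), (A1) and (A4), we have $z\in Z(W_0)$, $\tau=d^2/(\delta\delta_0)\ne0$ and $V=W$. By (3),

$$(I-\rho_0W_0)(cI+dW)=(c-\rho_0a)I+(d-\rho_0b)W=\delta_0(I-\rho W).$$

Combining this with (4), and then multiplying on the left by the common reduced form, gives

$$(I-\rho_0W_0)R(z)=\frac d\delta(I-\rho W),\qquad(\beta_0I+\gamma_0W_0)R(z)=\frac d\delta(\beta I+\gamma W).$$

The matrices $I$ and $W$ are linearly independent by (A1) and (A4). Comparing coefficients with (6) gives $\eta=d/\delta\ne0$ and $\theta=\theta(z)$. ∎

### Corollary 1

Choose $k,l$ with $\Delta=(W_0^2)_{kk}-(W_0^2)_{ll}\ne0$, and let $\chi(z)=\det(zI-W_0)$. By Cramer's rule, $\chi(z)[R_{kk}(z)-R_{ll}(z)]$ is a polynomial in $z$. It vanishes on $Z(W_0)$. For large $z$ we have $R(z)=\sum_{j\ge0}z^{-j-1}W_0^j$, so (A1) gives

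$$R_{kk}(z)-R_{ll}(z)=\Delta z^{-3}+O(z^{-4}).$$

The polynomial is therefore nonzero and has degree $N-3$. The remaining claims follow from Theorem 2. ∎

### Corollary 2

Let $D$ be the matrix whose columns are the listed vectors, and suppose $z\in Z(W_0)$. With $\chi$ as above, $q(x)=(\chi(z)-\chi(x))/(z-x)$ is a monic polynomial in $x$ of degree $N-1$. The Cayley–Hamilton theorem gives $q(W_0)=\chi(z)R(z)$, which has a constant diagonal. Since $\operatorname{diag}(W_0)=0$, the last column of $D$ is a linear combination of the others. This proves the first claim.

The function $\det(D^\top D)$ is a polynomial in the entries of $W_0$, and the zero set of a nonzero polynomial is closed and has measure zero. It thus suffices to find one row-stochastic matrix with zero diagonal for which $D$ has independent columns.

Set $(W_0)_{12}=(W_0)_{N1}=1$ and $(W_0)_{i1}=(W_0)_{i,i+1}=\frac12$ for $1<i<N$, with all other entries zero. The shortest closed walk through a node $i\ge2$ has length $i$. Hence, for $2\le j\le N-1$, the last nonzero entry of $\operatorname{diag}(W_0^j)$ is in position $j$. The last nonzero entry of $\iota$ is in position $N$. The columns are therefore independent. ∎

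### Proposition 1

Put $n=N-1\ge3$, $h=1/(2n)$ and $u=1-h$. Arrange nodes $1,\dots,n$ in a directed circle. In $W_0$, each of them puts weight $u$ on its successor and weight $h$ on node $N$. Node $N$ puts weight $1/n$ on each of the others. This matrix is irreducible and row-stochastic. It satisfies (A5), because $(W_0^2)_{NN}=h$ and $(W_0^2)_{11}=h/n$.

By symmetry, $R_{11}(z)=\dots=R_{nn}(z)$. By Cramer's rule, $R_{ii}=\chi_i/\chi$, where $\chi_i$ is the characteristic polynomial of $W_0$ with node $i$ deleted. Deleting node $N$ leaves a single cycle, so $\chi_N(z)=z^n-u^n$.

After deleting node 1, every cycle passes through node $N$. For $1\le m\le n-1$, there are $n-m$ cycles of length $m+1$, each with weight $(h/n)u^{m-1}$. No two are disjoint, so the permutation expansion of $\chi_1$ consists of $z^n$ and one negative term for each cycle. Thus

$$f(z):=\chi_N(z)-\chi_1(z)=\frac hn\sum_{m=1}^{n-1}(n-m)u^{m-1}z^{n-1-m}-u^n .$$

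We have $f(1)\le h(n-1)/2-(1-nh)<0$. Also $f'>0$ on $(0,\infty)$, and $f(z)\to\infty$ as $z\to\infty$. So $f$ has a simple root $z>1$, and this root belongs to $Z(W_0)$.

At this root, $R(z)=\sum_{j\geq 0}z^{-j-1}W_0^j$ has positive entries, equal row sums and a constant diagonal. Hence $R(z)=\kappa I+\tau W$, where $\tau>0$ and $W$ is row-stochastic, with zero diagonal and positive off-diagonal entries. Take

$$(\rho_0,\beta_0,\gamma_0)=(1/z,\,1,\,0),\qquad(\rho,\beta,\gamma)=(0,\,z\kappa,\,z\tau).$$

Both parameters satisfy (A1)–(A4), with $\delta_0,\delta>0$, and both have reduced form $zR(z)$.

It remains to check (A5) for $W$. Since $R(z)^2=-R'(z)$ and $f(z)=0$,

$$\tau^2\left[(W^2)_{NN}-(W^2)_{11}\right]=(R(z)^2)_{NN}-(R(z)^2)_{11}=-\frac{f'(z)}{\chi(z)}\ne0 .$$

So $\theta,\theta_0\in\Theta_+$. ∎

### Theorem 3

Suppose $\theta\ne\theta_0$, so that $d\ne0$ by Lemma 1. The diagonal of (3) gives $ad=d^2(W_0W)_{11}\ge0$. Hence $bc=\delta\delta_0+ad>0$. Exchanging $\theta$ and $\theta_0$ replaces $(b,c,d)$ by $(c,b,-d)$, so we may assume that $b$, $c$ and $d$ have the same sign. For $i\ne k$, equation (3) then reads

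$$W_{ik}=\frac cb\,(W_0)_{ik}+\frac db\sum_j(W_0)_{ij}W_{jk},$$

with both coefficients positive. By induction on the length of a shortest path, $W_{ik}>0$ whenever $W_0$ contains a directed path from $i$ to $k\neq i$.

Conversely, $W$ is a polynomial in $W_0$, by (4) and the Cayley–Hamilton theorem. So $W_{ik}>0$ only if such a path exists.

Now let $i,j,k$ be distinct, with $W_{ij}>0$ and $W_{jk}>0$. Then $W_0$ contains paths from $i$ to $j$ and from $j$ to $k$, so $W_{ik}>0$. Thus $W$ has no intransitive triad, contradicting (A5″). ∎

### Corollary 3

Suppose $\theta\neq\theta_0$ have the same reduced form. By Theorem 3, it suffices to show that $\delta\delta_0>0$. Put $G=W(I-\rho W)^{-1}$, and define $G_0$ in the same way. Since $\Pi(\theta)=\beta I+\delta G$,

$$\delta G_{ij}=\delta_0(G_0)_{ij}\qquad\text{for all }i\ne j. \tag{7}$$

(a) The Neumann series gives $G\ge0$ and $G_0\ge W_0$ entrywise. Apply (7) to a pair with $(W_0)_{ij}>0$.

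(b) We use two standard facts (Horn and Johnson, 2013, Chapter 8). An irreducible non-negative matrix has a strictly positive eigenvector. For any non-negative matrix, the eigenvalue of a strictly positive eigenvector is the spectral radius.

Let $v$ be a strictly positive eigenvector of $W_0$. Since $W$ is a polynomial in $W_0$ by (4), we have $Wv=\lambda v$, where $\lambda$ is the spectral radius of $W$. Here $\lambda>0$ because $W$ is non-negative and nonzero, and $|\rho|\lambda<1$ by (A2).

The real Möbius map $g(x)=x/(1-\rho x)$ has no pole in the disc $|x|\le\lambda$ and is increasing on $[-\lambda,\lambda]$. It therefore maps this disc onto the disc with diameter $[g(-\lambda),g(\lambda)]$. Hence $\operatorname{Re}g(\mu)<g(\lambda)$ for every eigenvalue $\mu\ne\lambda$ of $W$. There is at least one such eigenvalue, because $\operatorname{tr}W=0$. Consequently,

$$\sum_{i\ne j}G_{ij}\frac{v_j}{v_i}=Ng(\lambda)-\operatorname{tr}G>0 .$$

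The same argument shows that the corresponding sum for $G_0$, with the same $v$, is positive. Multiplying (7) by $v_j/v_i$ and summing over $i\neq j$ gives $\delta\delta_0>0$. ∎
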